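# Superlinear Convergence of Circulant Preconditioned Toeplitz Systems Whose Spectra Are Not Clustered Around One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A_n$ be the Toeplitz matrices generated by a positive function $f$ that is bounded above and away from zero, and let $C_n$ be T. Chan's circulant preconditioners. R. Chan and Yeung proved that for continuous $f$ the spectrum of $C_n^{-1}A_n$ is clustered around one, so that conjugate gradients converge superlinearly. We show that superlinear convergence reaches further than clustering around one. For an explicit $f$, analytic except at one point, convergence is superlinear although $2\log_2n+O(1)$ eigenvalues stay away from one. No larger order is compatible with superlinear convergence, provided the cluster points do not fill a neighbourhood of one. If only the orders $n=2^l$ are used, the number of outliers can reach any $\nu_l$ with $\sum2^{-l}\nu_l<\infty$, and this condition is sharp. For a class of $f$ that includes the continuous functions and those with Fourier coefficients $O(1/|k|)$, convergence is superlinear exactly when the essential spectrum of the modulus of a Hankel operator has logarithmic capacity zero.

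**Abbreviated Title.** Superlinear Convergence with Several Clusters

## 1 Introduction.

This paper concerns the preconditioned conjugate gradient method, in exact arithmetic, for Hermitian Toeplitz systems $A_nx=b$. Circulant preconditioning goes back to Strang [15]. We use the preconditioner of T. Chan [6], which is the circulant $C_n$ nearest to $A_n$ in the Frobenius norm. The generating function $f$ is always positive and bounded above and away from zero.

R. Chan and Yeung [3] proved that if $f$ is continuous, then only boundedly many eigenvalues of $C_n^{-1}A_n$ lie outside any neighbourhood of one. They deduced that convergence is superlinear, uniformly in $n$. Related work treats other kernels [4], rates for smooth $f$ [5] and other matrix algebras, see [10]. In each case the aim is a cluster at one. Without continuity, Tyrtyshnikov [17] showed that the number of outliers is $o(n)$. For piecewise continuous $f$ with jumps, Yeung and R. Chan [18] found logarithmically many outliers and observed numerically that superlinear convergence is lost.

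These results suggest that superlinear convergence ends where clustering around one ends. We show that it does not, and we measure how much further it can go.

* There is an explicit $f$ for which convergence is superlinear and there are two additional clusters, each with $\log_2n+O(1)$ eigenvalues (Theorem 2).
* If convergence is superlinear and the cluster points do not fill a neighbourhood of one, then there are only $O(\log n)$ outliers (Theorem 5). We also determine all cluster sets of capacity zero (Corollary 2).
* If $n$ is restricted to powers of two, as in the experiments of [3], then superlinear convergence can coexist with $n/\log^2n$ outliers. We find the exact limit on their number. For the functions that we construct, convergence is superlinear along the powers of two but not along all $n$ (Theorem 6).
* For a class of $f$ containing the continuous functions, a capacity condition is necessary and sufficient for superlinear convergence (Theorem 1).

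Several ideas are borrowed. The splitting into small norm and low rank, and the use of Jackson's theorem, come from [3]. R. Chan and Strang [2] related the limiting eigenvalues to a Hankel eigenproblem for $f$ in the Wiener class. Our Hankel operator is the standard one of prediction theory, see Peller [14], where inverse spectral problems for Hankel operators are also treated. The link between capacity and superlinear convergence for a single operator is due to Halmos [9] and Nevanlinna [12]. In §5 we use a variant of Glasner's dilation theorem [7], proved by averaging as in Alon and Peres [1], and Thomas's idea [16] of making a boundary phase complex.

In §2 we relate clusters to convergence, and in §3 we prove the capacity criterion. The examples are in §4 and the matching restrictions are in §5. Powers of two are treated in §6.

## 2 Clusters and the Rate of Convergence.

Let $f$ be measurable and $2\pi$-periodic with $0<m\le f\le M$, and put $\kappa=M/m$. We write $a_k$ for its Fourier coefficients and $\sigma_nf=\sum_{|k|<n}(1-|k|/n)a_ke^{ik\theta}$ for its Fejér means. Norms on the circle refer to $d\theta/2\pi$. With $x(\theta)=\sum_{k=0}^{n-1}x_ke^{ik\theta}$,

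$$x^*A_n(f)x=\frac1{2\pi}\int_{-\pi}^{\pi}f|x|^2d\theta,\qquad x^*C_n(f)x=\frac1n\sum_{j=0}^{n-1}(\sigma_nf\cdot|x|^2)\Big(\frac{2\pi j}n\Big),\tag{1}$$

see [4]. In the Fourier basis $C_n$ is the diagonal part of $A_n$. The spectrum $\Lambda_n$ of $C_n^{-1}A_n$ lies in $[1/\kappa,\kappa]$.

Let $\operatorname{out}_n(\epsilon)$ be the number of eigenvalues outside $(1-\epsilon,1+\epsilon)$. Comparing $C_n$ with the circulant whose diagonals are $a_0$ and $a_k+a_{k-n}$, $0<k<n$, we get

$$(m\epsilon)^2\operatorname{out}_n(\epsilon)\le\|A_n-C_n\|_F^2\le\sum_{|k|<n}|k||a_k|^2=o(n).\tag{2}$$

The *cluster set* $K(f)$ consists of all $\lambda$ such that, for each neighbourhood of $\lambda$, the number of eigenvalues in it is unbounded in $n$. It is compact, and it contains $1$ by (2). Only boundedly many eigenvalues lie outside any neighbourhood of $K(f)$. The result of [3] is that $K(f)=\{1\}$ for continuous $f$.

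Convergence is *superlinear* if for every $\epsilon>0$ there is $c(\epsilon)$ such that the error after $q$ steps satisfies
$$\|e_q\|_{A_n}\le c(\epsilon)\epsilon^q\|e_0\|_{A_n}$$
for all $n$, $q$ and $e_0$. For a compact set $Z$, let $\rho_q(Z)$ be the minimum of $\max_Z|p|$ over polynomials of degree at most $q$ with $p(0)=1$. By Greenbaum [8], the largest value of $\|e_q\|_{A_n}/\|e_0\|_{A_n}$ is exactly $\rho_q(\Lambda_n)$. We write $\operatorname{cap}$ for logarithmic capacity. Countable compact sets have capacity zero.

**Lemma 1.** *(a) For compact $Z\subset[1/\kappa,\kappa]$, the conditions $\operatorname{cap}Z=0$, $\operatorname{cap}(1/Z)=0$ and $\rho_q(Z)^{1/q}\to0$ are equivalent.*

*(b) If $\operatorname{cap}K(f)=0$, then convergence is superlinear. This also holds when $n$ is restricted to a subsequence in both definitions.*

*(c) If convergence is superlinear and $n_r\to\infty$, then $\Lambda=\{\lambda:\operatorname{dist}(\lambda,\Lambda_{n_r})\to0\}$ has capacity zero.*

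**Proof:** Let $t_q(Z)$ be the least norm on $Z$ of a monic polynomial of degree $q$, so that $t_q(Z)^{1/q}\to\operatorname{cap}Z$. The zeros of a minimizer can be taken in $[1/\kappa,\kappa]$. Dividing it by its value at $0$ gives $\rho_q(Z)\le\kappa^qt_q(Z)$. Passing from $p$ to $y^qp(1/y)$ gives $t_q(1/Z)\le\kappa^q\rho_q(Z)$. These inequalities, for $Z$ and for $1/Z$, prove (a).

For (b), choose $d$ and $p$ of degree at most $d$ with $p(0)=1$ and $|p|<\epsilon^d$ on a neighbourhood of $K(f)$. At most $r$ eigenvalues $\lambda_i$ lie outside it, with $r$ independent of $n$. Then $p(\lambda)^j\prod_i(1-\lambda/\lambda_i)$ has degree at most $jd+r$ and is bounded on $\Lambda_n$ by $\kappa^{2r}\epsilon^{jd}$.

For (c), fix $q$ and take a convergent subsequence of the monic minimizers for $1/\Lambda_{n_r}$. Its limit shows that $t_q(1/\Lambda)\le c(\epsilon)(\kappa\epsilon)^q$. Now use (a). $\square$

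We next set up a way to compare spectra. A *pair* $(A,C)$ consists of two positive invertible operators with $C-A$ compact. For $t>0$, let $N^\pm(t)$ be the number of eigenvalues of $\pm(A^{-1}C-I)$ that exceed $t$. This is the largest dimension of a subspace on which $\pm\langle(C-A)x,x\rangle>t\langle Ax,x\rangle$ for $x\ne0$. We put $T_n(f)=(A_n(f),C_n(f))$.

Two sequences of pairs, with counting functions $N_n^\pm$ and $\tilde N_n^\pm$, are *$\eta$-close* if there is $r$ such that

$$N_n^\pm(t+\eta)\le\tilde N_n^\pm(t)+r,\qquad\tilde N_n^\pm(t+\eta)\le N_n^\pm(t)+r$$

for all $n$ and all $t>0$. The parameters $\eta$ add when such comparisons are composed. For $\eta<s<t$, closeness gives

$$N_n^\pm(s)-N_n^\pm(t)\le\tilde N_n^\pm(s-\eta)-\tilde N_n^\pm(t+\eta)+2r.\tag{3}$$

Let $S^\pm$ be the set of $s>0$ such that $N_n^\pm(s-\epsilon)-N_n^\pm(s+\epsilon)$ is unbounded for every small $\epsilon$. By (3) and compactness,

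$$\text{every }s\in S^\pm\text{ with }s>\eta\text{ lies within }\eta\text{ of }\tilde S^\pm.\tag{4}$$

For the sequence $T_n(f)$, we have $s\in S^\pm$ exactly when $1/(1\pm s)\in K(f)$. Accordingly, for compact $S\subset[0,1)$ we define

$$\hat S=\Big\{\frac1{1+s},\ \frac1{1-s}\ :\ s\in S\Big\}.$$

This is a union of two bi-Lipschitz images of $S$, so $\operatorname{cap}\hat S=0$ if and only if $\operatorname{cap}S=0$.

A sequence of operators is *negligible* if, for each $\epsilon>0$, it is the sum of a sequence of norm at most $\epsilon$ and a sequence bounded in the Frobenius (Hilbert–Schmidt) norm. Equivalently, the second sequence can be taken to have bounded norm and bounded rank. Negligibility is preserved by sums, by products with bounded sequences and by uniform limits.

**Lemma 2.** *Consider two sequences of pairs whose operators have spectra in $[m,M]$. Suppose that corresponding operators differ by a sequence of norm at most $\epsilon$ plus a negligible sequence. Then the pairs are $c\epsilon$-close, with $c=c(m,M)$. If the negligible terms are absent, one can take $r=0$.*

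**Proof:** On a subspace of bounded codimension both differences have norm at most $2\epsilon$. There the two quotients $\langle Cx,x\rangle/\langle Ax,x\rangle$ differ by at most $2\epsilon(1+\kappa)/m$. Apply the variational description of $N^\pm$. $\square$

## 3 The Spectra of $C_n^{-1}A_n$ and of a Hankel Operator.

Identify $L^2$ of the circle with $\ell^2(\mathbb Z)$. Let $P_+$, $P_-$ and $\Pi_d$ project onto the indices $j\ge0$, $j<0$ and $-d\le j<d$. Let $L(g)$ be multiplication by $g$, and put

$$D(g)=P_+L(g)P_++P_-L(g)P_-,\qquad E(g)=L(g)-D(g).$$

If $m\le g\le M$, write $g=|h|^2$ with $h$ outer, and define

$$\Gamma(g)=P_-L(\bar h/h)P_+,\qquad S(g)=\{0\}\cup\operatorname{sp}_{\rm ess}|\Gamma(g)|.$$

The operator $Wx=hP_+x+\bar hP_-x$ is invertible, and $D=W^*W$, $E=W^*(\Gamma+\Gamma^*)W$. Hence

$$D(g)^{-1}L(g)\ \text{ is similar to }\ I+\Gamma(g)+\Gamma(g)^*.\tag{5}$$

In particular $\|\Gamma(g)\|\le1-1/\kappa$. For continuous $g$ the operators $E(g)$ and $\Gamma(g)$ are compact, so $T_\infty(g)=(D(g),L(g))$ is a pair. By (5), both of its counting functions equal the number $N(t;g)$ of singular values of $\Gamma(g)$ exceeding $t$.

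**Lemma 3.** *For each $\eta>0$ there is $\delta=\delta(\eta,m,M)>0$ with the following property. If $m\le g_n\le M$ and $\|g_n'\|_\infty\le\delta n$, then $T_n(g_n)$ and $T_\infty(g_n)$ are $\eta$-close with $r=0$.*

**Proof:** Fix an integer $l\ge2$ and put $d=\lfloor n/(2l)\rfloor$. Convolution with a Jackson kernel gives a trigonometric polynomial $p$ of degree at most $d$ with $m\le p\le M$ and $\|g_n-p\|_\infty\le cl\delta$. If $d=0$, then $p$ is constant and both of its pairs are trivial. Assume $d\ge1$.

Let $B$ be the circulant with eigenvalues $p(2\pi j/n)$. Since $p-\sigma_np=(d/n)(p-\sigma_dp)$, we have $\|C_n(p)-B\|\le M/(2l)$.

Label the coordinates of $\mathbb C^n$ modulo $n$. Both $B-A_n(p)$ and $E(p)$ vanish outside the block of indices $-d\le j<d$, and on that block they equal the same matrix $E$. Apart from eigenvalues equal to one, $B^{-1}A_n(p)$ and $L(p)^{-1}D(p)$ therefore have the same eigenvalues as

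$$I-Q^{1/2}EQ^{1/2}\quad\text{and}\quad I-\tilde Q^{1/2}E\tilde Q^{1/2},$$

respectively. Here $Q$ and $\tilde Q$ are the compressions of $B^{-1}$ and $L(p)^{-1}$ to the block.

Since $(l+2)d\le n$, the compressions of $B^j$ and $L(p)^j$ agree for $0\le j\le l$. Thus $\|Q-\tilde Q\|$ is at most twice the error of best approximation to $1/x$ on $[m,M]$ by polynomials of degree $l$. By Weyl's inequality, the ordered eigenvalues of the two displayed matrices differ by an amount that tends to zero as $l\to\infty$, uniformly in $n$ and $p$. Choose $l$ large, then $\delta$ small, and apply Lemma 2. $\square$

Call a uniformly bounded sequence of functions $v_n$ *thin* if, for each $\epsilon>0$, the set $\{|v_n|>\epsilon\}$ has measure $O(1/n)$. We have

$$\|C_n(v)\|_F^2\le\|A_n(v)\|_F^2\le n\|v\|_2^2,\qquad\|L(v)\Pi_d\|_F^2=2d\|v\|_2^2.$$

Splitting a thin $v_n$ at height $\epsilon$ shows that $A_n(v_n)$, $C_n(v_n)$ and $L(v_n)\Pi_{ln}$, for fixed $l$, are negligible. Lemmas 2 and 3 now give the following.

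**Corollary 1.** *Let $\eta,\delta,g_n$ be as in Lemma 3. If $A_n(f-g_n)=A_n(v_n)$ for a thin sequence $v_n$, then $T_n(f)$ and $T_\infty(g_n)$ are $2\eta$-close.*

The next theorem assumes that $f-\sigma_nf$ is thin. This holds for continuous functions by Fejér's theorem. It holds for bounded functions with $a_k=O(1/|k|)$, because then $\|f-\sigma_nf\|_2^2=O(1/n)$. It also holds for sums and uniform limits of such functions.

**Theorem 1.** *Let $0<m\le f\le M$ and suppose that $f-\sigma_nf$ is thin. Then $K(f)=\widehat{S(f)}$, and convergence is superlinear if and only if $\operatorname{cap}S(f)=0$.*

**Proof:** Put $f_d=\sigma_df$, $X=L(f)^{-1}E(f)$ and $X_d=L(f_d)^{-1}E(f_d)$. These operators become self-adjoint under similarities of condition number at most $\sqrt\kappa$, so continuous functions of them are defined. For fixed $l\ge1$,

$$(X-X_d)\Pi_{ld}=L(1/f)E(f-f_d)\Pi_{ld}+L(1/f-1/f_d)\Pi_dE(f_d)$$

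is negligible as a sequence in $d$. Approximating $1/f_d$ by polynomials in $f_d$ shows that $\sup_d\|(I-\Pi_{ld})X_d\|\to0$ as $l\to\infty$. Hence $(X-X_d)X_d$ is negligible. By induction so is $(X^j-X_d^j)X_d$, and therefore so is $(F(X)-F(X_d))X_d$ for every continuous $F$.

If $F$ vanishes on $\operatorname{sp}_{\rm ess}X$, then $F(X)$ is compact, so $F(X_d)X_d$ is negligible. Thus only boundedly many eigenvalues of $X_d$ lie outside any neighbourhood of $\{0\}\cup\operatorname{sp}_{\rm ess}X$.

Conversely, $X_d\to X$ strongly, so $F(X_d)\to F(X)$ strongly. If $F$ is nonzero at a point of $\operatorname{sp}_{\rm ess}X$, then the rank of $F(X_d)$ tends to infinity. By (5), the sequence $T_\infty(f_d)$ therefore has $S^+=S^-=S(f)\setminus\{0\}$, and the number of singular values of $\Gamma(f_d)$ near each point of this set tends to infinity.

Given $\eta$, take $g_n=f_{\lceil n/k\rceil}$ with an integer $k\ge M/\delta$. By Bernstein's inequality, Corollary 1 applies. As $\eta$ is arbitrary, (4) gives $K(f)=\widehat{S(f)}$. By (2) and (3), moreover, $\operatorname{dist}(\lambda,\Lambda_n)\to0$ for every $\lambda\in K(f)$. Parts (b) and (c) of Lemma 1 finish the proof. $\square$

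For continuous $f$ we have $S(f)=\{0\}$, which is the case treated in [3].

## 4 Generating Functions with Several Clusters.

Let $u$ be an inner function and $0\le a<1$. Then $1-au$ is outer, and on the circle

$$\frac{1-a\bar u}{1-au}=-a\bar u+\frac{1-a^2}{1-au}.$$

The last term is analytic, so

$$\Gamma(|1-au|^2)=-aP_-L(\bar u)P_+.\tag{6}$$

This is $a$ times a partial isometry with initial space $H^2\ominus uH^2$. For a Blaschke product of degree $J$, that space has dimension $J$.

**Theorem 2.** *Let $0<a<1$, $r_j=1-2^{-j}$ and*

$$f(\theta)=\Big|1-a\prod_{j=1}^\infty\frac{r_j-e^{i\theta}}{1-r_je^{i\theta}}\Big|^2.$$

*Then $(1-a)^2\le f\le(1+a)^2$, $f$ is real analytic except at $\theta=0$, and*
$$K(f)=\{1/(1+a),\ 1,\ 1/(1-a)\}.$$
*Every sufficiently small neighbourhood of either outer point contains $\log_2n+O(1)$ eigenvalues of $C_n^{-1}A_n$. Convergence is superlinear.*

**Proof:** The product $u$ is unimodular and analytic on the circle away from $1$, which gives the first two assertions. Let $u_J$ be its $J$-th partial product. Then

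$$\|u-u_J\|_2^2=2-2\prod_{j>J}r_j\le2^{1-J},\qquad\|u_J'\|_\infty\le\sum_{j\le J}\frac{1+r_j}{1-r_j}\le2^{J+2}.$$

Given $\eta$, put $g_n=|1-au_J|^2$ with $J=\max(0,\lfloor\log_2n\rfloor-J_0)$. For a large constant $J_0$ we have $\|g_n'\|_\infty\le\delta n$. Also $\|f-g_n\|_2^2=O(1/n)$, so $f-g_n$ is thin.

By (6), $N(t;g_n)$ equals $J$ for $t<a$ and $0$ for $t\ge a$. Corollary 1, with $\eta$ small, shows that the counting functions of $T_n(f)$ are $\log_2n+O(1)$ for $0<t<a$ and $O(1)$ for $t>a$. This gives the eigenvalue counts and $K(f)$. Convergence is superlinear by Lemma 1(b). $\square$

By a theorem of Newman and Shapiro [13], a Blaschke product whose zeros approach the circle geometrically has Taylor coefficients $O(1/k)$. So this $f$ satisfies the same coefficient bound as the Hardy–Littlewood series tested in [3].

More complicated cluster sets also occur.

**Theorem 3.** *For every compact $S\subset[0,1)$ containing $0$, there is a bounded $f\ge1$ with $K(f)=\hat S$.*

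**Proof:** Choose $\alpha_j\in S$ so that the set of subsequential limits of $(\alpha_j)$ is $S$. Choose disjoint arcs with centres $\zeta_j$. For $0<w_j<1$ put

$$u_j(z)=\frac{(1-w_j)-\bar\zeta_jz}{1-(1-w_j)\bar\zeta_jz},\qquad\phi_j=\frac{|1-\alpha_ju_j|^2}{(1-\alpha_j)^2}=1+\frac{\alpha_j|1-u_j|^2}{(1-\alpha_j)^2}.$$

The $\phi_j$ are uniformly bounded, $\|\phi_j-1\|_1\le cw_j$ and $\|\phi_j'\|_\infty\le c/w_j$. We choose the $w_j$ successively, so small that $w_j\le w_{j-1}/2$ and $\phi_j\le1+2^{-j}$ off the $j$-th arc. Then $f_J=\phi_1\cdots\phi_J$ increases to a bounded function $f$, and

$$\|f-f_J\|_1\le cw_{J+1},\qquad\|f_J'\|_\infty\le c/w_J.\tag{7}$$

One more smallness condition is needed. Let $\omega$ and $\chi$ be the functions $\bar h/h$ for $f_{J-1}$ and $\phi_J$. Then

$$\Gamma(f_J)=P_-L(\chi)\Gamma(f_{J-1})+\Gamma(\phi_J)L(\omega)P_+,$$

so $\Gamma(f_J)$ has rank at most $J$.

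Let $w_J\to0$. Then $\chi\to1$ almost everywhere, so the first term tends to $\Gamma(f_{J-1})$ in norm. By (6), $\Gamma(\phi_J)=-\alpha_J\langle\cdot,y\rangle\bar u_Jy$, where $y$ is the normalized Szegő kernel at $(1-w_J)\zeta_J$. The unit vectors $y$ and $\bar u_Jy$ concentrate at $\zeta_J$ and tend weakly to zero. As $\omega$ is continuous, the second term is $\omega(\zeta_J)\Gamma(\phi_J)+o(1)$. Hence the singular values of $\Gamma(f_J)$ tend to those of $\Gamma(f_{J-1})$ together with $\alpha_J$. We take $w_J$ so small that the discrepancy is at most $2^{-J}$.

The $J$ largest singular values of $\Gamma(f_J)$ can now be labelled so that $|s_{J,j}-\alpha_j|\le2^{1-j}$ for $j\le J$. Given $\eta$, let $g_n=f_J$, where $J$ is the largest index with $c/w_J\le\delta n$, and let $g_n=1$ if there is none. By (7), Corollary 1 applies. The sequence $T_\infty(g_n)$ has $S^\pm=S\setminus\{0\}$, so (4) gives $K(f)=\hat S$. $\square$

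## 5 The Limits of Superlinear Convergence.

We now assume only that $0<m\le f\le M$. The idea is to magnify $f$ by a factor $n$. If a nonconstant shape appears at many places, then for a suitable order it occurs in almost every position relative to the grid $2\pi j/n$. We show that this forces a spectrum of positive capacity.

Put $f_{n,\theta}(x)=f(\theta+x/n)$. These functions lie in $\mathcal G=\{g\in L^\infty(\mathbb R):m\le g\le M\}$, which is compact and metrizable in the weak* topology. We call $g\in\mathcal G$ a *recurrent profile* of $f$ if the following holds. For every neighbourhood $\mathcal U$ of $g$ and every $r$, there are $n$ and points $\theta_1,\dots,\theta_r$, at mutual distances at least $r/n$ on the circle, such that all $f_{n,\theta_i}$ lie in $\mathcal U$.

Let $\mathcal H$ be the space of $y\in L^2(\mathbb R)$ with Fourier transform supported in $[-\frac12,\frac12]$. Its elements are entire functions. Put

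$$\psi(x)=\frac{\sin(x/2)}{\sqrt{2\pi}\,(x/2)}.$$

For each real $\tau$, the functions $\psi(x-\tau-2\pi j)$, $j\in\mathbb Z$, form an orthonormal basis of $\mathcal H$. The coordinates of $y$ in this basis are $\sqrt{2\pi}\,y(\tau+2\pi j)$.

For $g\in\mathcal G$, let $\mathcal A$ be the compression to $\mathcal H$ of multiplication by $g$. Let $\mathcal C_\tau$ be its diagonal part in this basis. The diagonal entries are $\Phi(\tau+2\pi j)$, where $\Phi=\psi^2*g$.

**Lemma 4.** *Along a sequence with $n\to\infty$, suppose that $f_{n,\theta}\to g$ in $\mathcal G$ and $e^{-in\theta}\to e^{i\tau}$. Both $\theta$ and $f$ may vary along the sequence. Then, in suitably labelled Fourier bases, $A_n(f)$ and $C_n(f)$, extended by $mI$ to $\ell^2(\mathbb Z)$, converge strongly to the matrices of $\mathcal A$ and $\mathcal C_\tau$.*

**Proof:** Label the grid points as $\theta+x_j/n$, where $x_j=\tau_n+2\pi j$, $-n/2<j\le n/2$ and $\tau_n\to\tau$. After multiplying the Fourier vectors by unimodular constants, the entries of $A_n$ are

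$$\int_{-\pi n}^{\pi n}f_{n,\theta}(x)\psi_n(x-x_j)\psi_n(x-x_k)\,dx,\qquad\psi_n(x)=\frac{\sin(x/2)}{\sqrt{2\pi}\,n\sin(x/2n)}.$$

The truncated functions $\psi_n(x-x_j)$ have norm one and converge pointwise to $\psi(x-\tau-2\pi j)$, hence also in $L^2$. So the entries converge. They are bounded by $c\log(2+\Delta)/(1+\Delta)$, where $\Delta=\operatorname{dist}(j-k,n\mathbb Z)$. By dominated convergence, each column converges in $\ell^2$. The matrices are uniformly bounded, so they and their diagonal parts converge strongly. $\square$

**Theorem 4.** *If $0<m\le f\le M$ and convergence is superlinear, then every recurrent profile of $f$ is constant.*

**Proof:** Let $g$ be recurrent. For each $r$ take $n=n_r$ and $\theta_1,\dots,\theta_r$ as in the definition, with neighbourhoods shrinking to $g$. Necessarily $n_r\to\infty$.

*Step 1: all phases occur in one matrix.* Put $H=\lceil n/\sqrt r\rceil$ and fix an integer $h\ge1$. For each $j$, at most $h$ indices $k$ satisfy $\operatorname{dist}(h(\theta_j-\theta_k),2\pi\mathbb Z)<r/(2n)$. Summing a geometric series for the other indices gives

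$$\frac1H\sum_{n\le n'<n+H}\Big|\frac1r\sum_{j=1}^re^{ihn'\theta_j}\Big|^2\le\frac hr+\frac{2\pi}{\sqrt r}.$$

Sum over $h$ with weights $2^{-h}$. We obtain orders $n_r'$, with $n_r'/n_r\to1$, for which the normalized exponential sum tends to zero for every $h\geq 1$. By Weyl's criterion the points $n_r'\theta_j$ become equidistributed modulo $2\pi$.

For any real $\tau$ we can therefore select $j=j(r)$ with $e^{-in_r'\theta_j}\to e^{i\tau}$. Dilations act continuously on $L^1(\mathbb R)$, so $f_{n_r',\theta_j}\to g$. By Lemma 4, the matrices $C_n^{-1/2}A_nC_n^{-1/2}$ of orders $n_r'$ converge strongly to $\mathcal C_\tau^{-1/2}\mathcal A\,\mathcal C_\tau^{-1/2}$.

Each spectral point of a strong limit of self-adjoint operators is a limit of spectral points. Let $\Lambda$ be the set in Lemma 1(c) for the orders $n_r'$. It contains $1$ by (2), and it does not depend on $\tau$. Hence

$$\operatorname{sp}(\mathcal A^{-1}\mathcal C_\tau)\subset1/\Lambda\quad\text{for all real }\tau,\qquad\operatorname{cap}(1/\Lambda)=0.\tag{8}$$

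*Step 2: complex phases.* For $y,z\in\mathcal H$, the function $\Phi y\bar z$ is integrable and its Fourier transform vanishes outside $(-2,2)$. Poisson summation gives

$$\langle\mathcal C_\tau y,z\rangle=2\pi\sum_j(\Phi y\bar z)(\tau+2\pi j)=\int_{\mathbb R}\Phi y\bar z\,\big(1+2\cos(x-\tau)\big)\,dx.$$

Thus $\mathcal C_\tau$ is an operator-valued trigonometric polynomial of degree at most one, and it is defined for complex $\tau$. The identity

$$(\mathcal C_\tau y)(\tau)=\Phi(\tau)y(\tau)\tag{9}$$

holds for real $\tau$. Both sides are entire, so it holds for all $\tau$.

Let $p_q$ attain $\rho_q(1/\Lambda)$. Then $p_q(\mathcal A^{-1}\mathcal C_\tau)$ is a trigonometric polynomial of degree at most $q$. By (8) and the maximum principle,

$$\|p_q(\mathcal A^{-1}\mathcal C_\tau)\|\le\sqrt\kappa\,\rho_q(1/\Lambda)\,e^{q|\operatorname{Im}\tau|}.$$

For fixed complex $\tau$ and large $q$, this is less than one by Lemma 1(a). Then $I-p_q(\mathcal A^{-1}\mathcal C_\tau)$ is invertible. Since $p_q(0)=1$, it has $\mathcal A^{-1}\mathcal C_\tau$ as a commuting factor. Hence $\mathcal C_\tau$ is invertible for every complex $\tau$.

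If $\Phi(\tau)=0$, then by (9) every function in the range of $\mathcal C_\tau$ vanishes at $\tau$, which contradicts invertibility. So $\Phi$ has no zeros. It is of exponential type, so Hadamard's theorem gives $\Phi(z)=e^{\alpha z+\beta}$. Being positive and bounded on the real line, $\Phi$ is constant.

*Step 3: rescaling.* Replacing $n$ by $ln$ shows that $g(x/l)$ is recurrent for every positive integer $l$. By Step 2, the convolution of $g$ with $l\psi(lx)^2$ is constant. These kernels form an approximate identity, so $g$ is constant. $\square$

**Theorem 5.** *Let $0<m\le f\le M$ and suppose that convergence is superlinear. Then $K(f)=\hat S$ for a compact set $S\subset[0,1)$ containing $0$. For each $t>0$ outside $S$, the counting functions of $T_n(f)$ satisfy $N_n^\pm(t)=O(\log n)$. In particular, if $K(f)$ contains no neighbourhood of $1$, then $\operatorname{out}_n(\epsilon)=O(\log n)$ for every $\epsilon>0$.*

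**Proof:** Fix $\eta$ and an integer $k\ge M/\delta$. For any integers $d=d(n)$ with $n/(2k)\le d\le n$, put

$$v_n=2\sigma_{2n}f-\sigma_nf-\sigma_df.$$

Then $A_n(f-\sigma_df)=A_n(v_n)$. We claim that $v_n$ is thin. With $F_\alpha(x)=\alpha\psi(\alpha x)^2$,

$$v_n(\theta)=\int_{\mathbb R}f_{n,\theta}\,(2F_2-F_1-F_{d/n})\,dx.$$

The kernels $2F_2-F_1-F_\alpha$, $1/(2k)\le\alpha\le1$, have integral zero and form a compact subset of $L^1(\mathbb R)$. Let $Z$ consist of those $g\in\mathcal G$ whose integral against one of these kernels has modulus at least $\epsilon$. Then $Z$ is compact and contains no constants.

By Theorem 4, no $g\in Z$ is recurrent. So each $g\in Z$ has a neighbourhood $\mathcal U$ and a number $r$ such that, for every $n$, the set $\{\theta:f_{n,\theta}\in\mathcal U\}$ is covered by $r$ arcs of length $2r/n$. Finitely many such neighbourhoods cover $Z$. Hence $\{|v_n|\ge\epsilon\}$ has measure $O(1/n)$, as claimed.

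Now put $n'=\lceil n/2\rceil$ and $d=\lceil n'/k\rceil$. The claim applies to this $d$ at both orders $n$ and $n'$. Bernstein's inequality gives $\|(\sigma_df)'\|_\infty\le\delta n'$. By Corollary 1, both $T_n(f)$ and $T_{n'}(f)$ are $2\eta$-close to $T_\infty(\sigma_df)$.

The last sequence has $S^+=S^-\subset(0,1-1/\kappa]$. Since $\eta$ is arbitrary, (4) shows that the same is true of $T_n(f)$. This proves the first assertion.

If $t\notin S$, choose $\eta$ so small that $N_n^\pm(t-4\eta)-N_n^\pm(t)$ is bounded. Then

$$N_n^\pm(t)\le N_{\lceil n/2\rceil}^\pm(t-4\eta)+O(1)\le N_{\lceil n/2\rceil}^\pm(t)+O(1).$$

Iterating gives $N_n^\pm(t)=O(\log n)$. Finally, if $K(f)$ contains no neighbourhood of $1$, then there are arbitrarily small $t\notin S$. $\square$

Lemma 1 and Theorems 2, 3 and 5 give a complete description of the cluster sets of capacity zero.

**Corollary 2.** *A compact set $K$ of capacity zero, for instance a finite set, is the cluster set of some positive $f$ bounded above and away from zero if and only if $1\in K\subset(\frac12,\infty)$ and $K$ is invariant under $\lambda\mapsto\lambda/(2\lambda-1)$. For every such $f$, convergence is superlinear and $\operatorname{out}_n(\epsilon)=O(\log n)$ for each $\epsilon>0$. The order $\log n$ is attained for every admissible $K$ with three points.*

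We do not know whether convergence can be superlinear while $K(f)$ contains a neighbourhood of $1$. Theorem 1 excludes this when $f-\sigma_nf$ is thin.

## 6 The Orders $n=2^l$.

Step 1 in the proof of Theorem 4 needs the freedom to change $n$ slightly. Without that freedom the number of outliers can be far larger.

**Theorem 6.** *(a) If $0<m\le f\le M$ and $\epsilon>0$, then $\sum_l2^{-l}\operatorname{out}_{2^l}(\epsilon)<\infty$.*

*(b) There is $\epsilon_0>0$ with the following property. If $\nu_l\ge0$ and $\sum_l2^{-l}\nu_l<\infty$, then there is $f$ with $1\le f\le2$, smooth except at one point, such that:*

* *$\operatorname{out}_{2^l}(\epsilon_0)\ge\nu_l$ for all large $l$;*
* *convergence is superlinear along the orders $n=2^l$;*
* *convergence is not superlinear along all $n$.*

We use the weighted Hilbert inequality of Montgomery and Vaughan [11]. If $\theta_i$ are finitely many distinct points of the circle and $\delta_i$ is the distance from $\theta_i$ to the nearest other point, then

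$$\Big|\sum_{i\ne j}\frac{z_i\bar z_j}{\sin((\theta_i-\theta_j)/2)}\Big|\le3\pi\sum_i\frac{|z_i|^2}{\delta_i}.\tag{10}$$

**Proof:** Part (a) follows from (2), because $\sum_{l:\,2^l>|k|}2^{-l}|k|\le2$. We prove (b) in four steps.

*Step 1: construction.* Fix a smooth nonzero $\beta:\mathbb R\to[0,1]$ supported in $[-1,1]$. Put $b_k(\theta)=\beta(2^{k+1}\tan(\theta/2))$ for $k\geq 0$. This function is supported in $|\theta|\le2^{-k}$, and $\|b_k'\|_\infty\le c2^k$.

The $b_k$ differ by composition with automorphisms $\varphi$ of the disc. The unitary operators $x\mapsto(\varphi')^{1/2}\,x\circ\varphi$ commute with $P_+$. Hence the pairs $T_\infty(1+b_k)$ are unitarily equivalent, and the singular values $s_1\ge s_2\ge\cdots$ of $\Gamma(1+b_k)$ do not depend on $k$. They tend to zero, and $s_1>0$ since $b_k$ is not constant. By Lemma 3 there is an integer $p\ge0$ such that

$$T_n(1+b_k)\text{ has }N^+(s_1/2)\ge1\quad\text{whenever }n\ge2^{k+p}.\tag{11}$$

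Put $\mu_k=\lceil\nu_{k+p}\rceil+k$. Choose nondecreasing powers of two $R_k\ge2$ that tend to infinity so slowly that $\sum\mu_kR_k2^{-k}<\infty$. Put $\ell_k=2\pi R_k2^{-k}$, and choose $k_0$ with $\sum_{k\ge k_0}(\mu_k+1)\ell_k<2\pi$.

For $k=k_0,k_0+1,\dots$, place from left to right $\mu_k$ adjacent arcs of length $\ell_k$, centred at multiples of $\ell_k$. We call them the *cells of level $k$*. At most $\ell_k$ is left unused at each level, so the cells fit in $(0,2\pi)$. They accumulate at a single point. Let $f$ be $1$ plus the translates of $b_k$ to the centres of all cells of level $k$, for all $k\ge k_0$.

Taking $n=2^k$ and the centres of level $k$ shows that $1+\beta$ is a recurrent profile. By Theorem 4, convergence is not superlinear along all $n$.

*Step 2: decoupling.* From now on $n=2^l$. Let $\gamma$ be a positive integer, and choose $k_1>k_0$ with $R_{k_1}\ge4^\gamma$. We claim that, given $\eta$, if $\gamma$ is large enough then

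$$T_n(f)\ \text{ is }\eta\text{-close to }\ \bigoplus_{k_1\le k\le l+\gamma}\ \bigoplus_{1}^{\mu_k}T_n(1+b_k).\tag{12}$$

Finitely many orders can be ignored. Write $f=1+b^{(0)}+\sum_{i\ge1}b^{(i)}+b^{(\infty)}$. Here $b^{(0)}$ collects the levels below $k_1$, $b^{(\infty)}$ collects the levels above $l+\gamma$, and the other $b^{(i)}$ are the finitely many remaining translates.

Let $I_0$ be an arc of length $2\pi/n$. The cells contained in $I_0$ contribute $O(4^{-\gamma}/n)$ to $\int_{I_0}b^{(\infty)}$. At most two other cells meet $I_0$, and they contribute $O(2^{-\gamma}/n)$. Also
$$\max_{I_0}|x|^2\le\frac n{2\pi}\int_{I_0}|x|^2+2\int_{I_0}|xx'|,\qquad \|x'\|_2\le n\|x\|_2.$$
Summing over $n$ such arcs in (1) gives $\|C_n(b^{(\infty)})\|\le\|A_n(b^{(\infty)})\|=O(2^{-\gamma})$.

For $i\ge1$, let $\Omega_i$ be the middle half of the cell of $b^{(i)}$. Let $\Omega_0$ be the union of the middle halves of the cells of level below $k_1$. For large $n$, the support of each $b^{(i)}$ is at distance at least $2^\gamma/n$ from the complement of $\Omega_i$. The tail bound for the Fejér kernel therefore gives

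$$\sum_{i\ge0:\ \theta\notin\Omega_i}\sigma_nb^{(i)}(\theta)=O(2^{-\gamma})\quad\text{uniformly in }\theta.\tag{13}$$

Define a measure $\omega_i$ on two copies of $\Omega_i$. On the first copy it is $b^{(i)}d\theta/2\pi$. On the second it has mass $n^{-1}\sigma_nb^{(i)}(2\pi j/n)$ at each grid point $2\pi j/n\in\Omega_i$. For a translate of level $k$, the total mass satisfies $|\omega_i|\le2^{-k}$.

Let $U_i:\mathbb C^n\to L^2(\omega_i)$ send $x$ to the function $x(\theta)$. Put $Ux=(U_ix)_{i\ge0}$ and $\tilde U=\bigoplus_{i\ge0}U_i$. In their common target space, let $Q_1$ and $Q_2$ project onto the first and second copies. By (1), (13) and the bound for $b^{(\infty)}$, the pair $T_n(f)$ differs in norm by $O(2^{-\gamma})$ from

$$(I+U^*Q_1U,\ I+U^*Q_2U).$$

Likewise $\bigoplus_{i\ge0}T_n(1+b^{(i)})$ differs by $O(2^{-\gamma})$ from the same expression in $\tilde U$. By polar decomposition, the displayed pair has the same counting functions as

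$$(I+G^{1/2}Q_1G^{1/2},\ I+G^{1/2}Q_2G^{1/2}),\qquad G=UU^*,$$

and similarly for $\tilde G=\tilde U\tilde U^*$. Both $G$ and $\tilde G$ have norm at most $2$.

The operator $\tilde G$ is the block diagonal part of $G$, and $G$ has kernel

$$e^{-i(\theta-\theta')/2}\,\frac{e^{in(\theta-\theta')}-1}{2i\sin((\theta-\theta')/2)}.$$

The set $\Omega_0$ is at a fixed positive distance from the other $\Omega_i$. So the off-diagonal blocks involving the index $0$ have bounded Frobenius norm in total.

For the other off-diagonal blocks, let $y_i\in L^2(\omega_i)$, and choose independent random points $\theta_i$ with laws $\omega_i/|\omega_i|$. Apply (10) to each of the two terms of the kernel, with $|z_i|=|\omega_i||y_i(\theta_i)|$, and take expectations. We have $\delta_i\ge\ell_k/4$ at level $k$. So the quadratic form of these blocks is bounded by

$$c\,\max_{k\ge k_1}\frac{2^{-k}}{\ell_k}\sum_i\|y_i\|^2=O(4^{-\gamma})\sum_i\|y_i\|^2.$$

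Thus $G-\tilde G$ has norm $O(4^{-\gamma})$ up to a negligible sequence. Approximate the square root on $[0,2]$ by polynomials. It follows that, up to a negligible sequence, the norm of $G^{1/2}-\tilde G^{1/2}$ is as small as we wish when $\gamma$ is large. Lemma 2 now makes $T_n(f)$ and $\bigoplus_{i\ge0}T_n(1+b^{(i)})$ $\eta/2$-close.

The function $1+b^{(0)}$ is fixed and continuous. By [3] its values $N^\pm(\eta/2)$ are bounded, so this summand can be dropped at a further cost of $\eta/2$. For the other summands, $R_k\ge2^\gamma\ge2^{k-l}$, so the centres of their cells are multiples of $2\pi/n$. Translation by such a multiple acts on $T_n$ as a unitary similarity. This proves (12).

*Step 3: the spectra of the summands have countable closure.* Let $Z$ be the union, over all $k$ and $l$, of the spectra of $C_n(1+b_k)^{-1}A_n(1+b_k)$. It is countable. Each accumulation point of $Z$ arises along a sequence of indices $(k,l)$ of one of three kinds.

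If $l-k\to-\infty$, then $\|A_n(b_k)\|\le n\|b_k\|_1\to0$, and the point is $1$.

If $l-k\to+\infty$, then by Lemma 3 the point is $1$ or one of the numbers $1/(1\pm s_j)$.

If $l-k$ is fixed and $k\to\infty$, then Lemma 4 with $\theta=0$ shows that the entries of $A_n(b_k)$ in the Fourier basis converge. This matrix is positive semidefinite, and its diagonal entries satisfy $\sigma_nb_k(2\pi j/n)\le c/(1+|j|)^2$ for $|j|\le n/2$. Hence its $(j,j')$ entry is bounded by $c(1+|j|)^{-1}(1+|j'|)^{-1}$. So $A_n(b_k)$ and $C_n(b_k)$ converge in the Frobenius norm. The point therefore lies in the spectrum of a compact perturbation of $I$ that depends only on $l-k$.

In total there are only countably many accumulation points, so $\overline Z$ is countable.

*Step 4: conclusion.* By (12) and (4), the cluster set along the orders $2^l$ is contained in $\overline Z\cup\{1\}$. It has capacity zero, so convergence along these orders is superlinear by Lemma 1(b).

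Finally take $\eta=s_1/4$ in (12). By (11), for all large $l$,

$$N_{2^l}^+(s_1/4)\ge\mu_{l-p}-O(1)\ge\nu_l.$$

This gives the required number of outliers, with $\epsilon_0=s_1/(4+s_1)$. $\square$
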